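# Model-Free Self-Play in Zero-Sum Markov Games with Burn-in Cost $H^3SAB$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online self-play in two-player zero-sum Markov games with $S$ states, $A$ and $B$ actions, and horizon $H$. Li, Jiao, Shan and Yan state that their memory-efficient algorithm reaches average Nash gap $\varepsilon$ with $\widetilde O(H^4SAB/\varepsilon^2+H^7SAB/\varepsilon)$ samples. We give a model-free algorithm, *Multi-Scale Nash Q-Learning (MS-Nash-QL)*, that needs
$$\widetilde O\big(H^4SAB/\varepsilon^2+H^{3.5}SAB/\varepsilon\big)$$
samples and $\widetilde O(SABH)$ space. The burn-in cost falls from $H^{10}SAB$ to $H^3SAB$. The dependence on $H$, $S$ and $\varepsilon$ becomes optimal for all $\varepsilon\le\sqrt H$, instead of $\varepsilon\le H^{-3}$. The bound holds for the Markov policies that the algorithm maintains and outputs. It also holds for the policies it executes, which carry one bit of memory. If the executed policies must themselves be Markov, a variant needs $\widetilde O(H^5SAB/\varepsilon^2)$ samples, which improves the earlier bound when $\varepsilon\gg H^{-2}$.

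## 1 Introduction

In self-play, one learner controls both sides of an unknown game and looks for a Nash equilibrium. Model-based methods estimate the transition kernel, which takes space $S^2ABH$. Model-free methods keep little more than a table of $Q$-values, so they cannot re-evaluate old samples when their value estimates change. This shows in their *burn-in cost*, the sample size beyond which the leading term of the guarantee dominates.

For two-player zero-sum Markov games, the model-based Nash-VI [14] attains the leading term $H^4SAB/\varepsilon^2$, with a burn-in cost cubic in $S$. The model-free ME-Nash-QL of Li, Jiao, Shan and Yan [13] has the same leading term and a burn-in cost linear in $S$, but proportional to $H^{10}$. At constant accuracy, its second term exceeds its first by a factor $H^3$. We therefore ask:

> *Can a memory-efficient self-play algorithm learn Markov Nash policies with optimal horizon dependence at constant, or even coarser, accuracy?*

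**Table 1.** Guarantees up to logarithmic factors. "Executed" policies generate the data. "Announced" policies are the learner's current recommendation.

| Result | Samples for average gap $\varepsilon$ | Burn-in | Space | Policies evaluated |
|---|---|---|---|---|
| Nash-VI [14] | $H^4SAB/\varepsilon^2+H^4S^2AB/\varepsilon$ | $H^4S^3AB$ | $S^2ABH$ | executed, Markov |
| ME-Nash-QL [13], as stated | $H^4SAB/\varepsilon^2+H^7SAB/\varepsilon$ | $H^{10}SAB$ | $SABH$ | executed, Markov |
| **Theorem 1** | $H^4SAB/\varepsilon^2+H^{3.5}SAB/\varepsilon$ | $H^3SAB$ | $SABH$ | announced, Markov; executed, one bit |
| **Theorem 3** | $H^5SAB/\varepsilon^2$ | not applicable | $SABH$ | executed, Markov |

### 1.1 Contributions

- We prove regret $\widetilde O(\sqrt{H^2SABT}+H^{2.5}SAB)$ after $T$ samples, for arbitrary initial states. The second term in [13] is $H^6SAB$. Our burn-in cost is also below that of Nash-VI.
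- For a fixed initial state, the final Markov pair is an $\varepsilon$-approximate Nash equilibrium after $\widetilde O(H^4SAB/\varepsilon^2)$ samples, for every $\varepsilon\le\sqrt H$.
- Under exactly the criterion of [13], which evaluates the marginals of the executed Markov policy, we obtain $\widetilde O(H^5SAB/\varepsilon^2)$.

The last bound is weaker than the one stated in [13] when $\varepsilon\ll H^{-2}$. Our space bound has an extra factor $\log^2T$. We do not improve the factor $AB$, and we do not claim that $H^{2.5}$ is optimal.

### 1.2 Related work

**Zero-sum Markov games.** Optimistic self-play goes back to [3, 17], and exploration through coarse correlated equilibria is from [17]. The known lower bound is $\Omega(H^4S(A+B)/\varepsilon^2)$ samples; see [3, 14]. It is attained with a simulator [12]. Without one, V-learning [9] needs $\widetilde O(H^6S(A+B)/\varepsilon^2)$ samples. Feng et al. [6] reach the leading term of Nash-VI model-free, with a larger burn-in cost and non-Markov output. A recent bound for linear games [22] is quadratic in $SAB$ in the tabular case.

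**The analysis of ME-Nash-QL.** The proof of Lemma 2 in [13] identifies the stored values with the values of the current coarse correlated equilibrium. Line 15 of that algorithm stores running minima and maxima instead, and equilibrium values need not be monotone [6]. For example, take one column and two rows, with confidence intervals $[1/2,1]$ and $[0,3/4]$. The stored lower value is $1/2$. If the first interval shrinks to $[1/2,2/3]$, play moves to the second row, whose true value may be $0$. We do not see how to justify this step, and we do not use it. Our comparisons are with the theorem as stated.

**Single-agent RL.** Reference values were brought to online Q-learning in [19], and a burn-in cost linear in $SA$ was obtained in [11, 18]. Model-based learning needs no burn-in [20]. With a simulator, model-free learning is optimal for $\varepsilon\le\sqrt H$ [10] and, by a recent result, at all accuracies [21]. Estimating the increments of a monotone value sequence is the recursive variance reduction of [10]. Our variance analysis builds on [2, 20].

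**Other tools.** We use the dyadic decomposition of [7], in the spirit of strongly adaptive learning [5]. Our lower confidence bound is a logarithmic estimator of the kind studied in [4, 16]. Separating the exploring policy from a pessimistic output policy appears in [9, 15]. Trigger strategies are classical [8].

## 2 Problem Formulation

A *tuple* $z=(h,s,a,b)$ consists of a step $h\in[H]$, a state, and one action for each player. It has an unknown deterministic reward $r_z\in[0,1]$, paid by the min-player to the max-player, and an unknown next-state distribution $P_z$. The learner plays $K$ episodes and so collects $T=KH$ samples. The initial state $s_1^k$ may depend arbitrarily on earlier episodes.

**Value function.** A policy may use random draws and the states and actions seen so far in the episode. It is *Markov* if its action distribution depends only on $(h,s)$. We write $V_h^{\mu,\nu}(s)$ for the expected total reward when play starts at $(h,s)$, the max-player follows $\mu$, and the min-player follows $\nu$.

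**Best response and Nash equilibrium.** Let $V_h^{\dagger,\nu}=\sup_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$, taken over all policies. The *gap* of $(\mu,\nu)$ at $s$ is $V_1^{\dagger,\nu}(s)-V_1^{\mu,\dagger}(s)$. A pair with gap at most $\varepsilon$ is an *$\varepsilon$-approximate Nash equilibrium*. As in [13, 14], the players may share random draws during training, and a best response does not see those draws.

**Learning objective.** For pairs $(\mu^k,\nu^k)$ chosen before episode $k$ is played, define
$$\operatorname{Regret}(K;\mu,\nu)=\sum_{k=1}^K\big(V_1^{\dagger,\nu^k}-V_1^{\mu^k,\dagger}\big)(s_1^k).$$
The sample complexity is the value of $T$ needed to make this at most $\varepsilon K$.

**Notation.** Put $d=SAB$ and $\iota=\log(16dT^3/\delta)$, where $\delta$ is the failure probability. For a function $f$ of step and state, $P_zf$, $\sigma_z(f)$ and $\|f\|_z$ are the mean, standard deviation and $L_2$ norm of $f_{h+1}$ under $P_z$. A superscript $k$ denotes a quantity at the start of episode $k$. The symbol $\lesssim$ hides absolute constants.

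## 3 Algorithm and theoretical guarantees

### 3.1 Algorithm description

The algorithm keeps a non-increasing upper table $\overline Q$ and a non-decreasing lower table $\underline Q$. Let $\overline V_h(s)$ and $\underline V_h(s)$ be the minimax values of the matrices $\overline Q_h(s,\cdot,\cdot)$ and $\underline Q_h(s,\cdot,\cdot)$. Both are $0$ at step $H+1$. Each of the two sequences
$$f^k=\overline V^k\qquad\text{and}\qquad f^k=H-\underline V^k$$
is then pointwise non-increasing in $k$, with values in $[0,H]$. We treat them in the same way.

**Reference values.** For an integer $t\ge1$, let $\ell(t)$ be the largest power of two dividing $t$, and let $t^-=t-\ell(t)$. In episode $k$, the references are the functions $f^t$ with $t$ in
$$\Gamma(k)=\{k,k^-,(k^-)^-,\dots\}\setminus\{0\}=\{t\ge1:\ t\le k<t+\ell(t)\}.$$
There are at most $J=\lfloor\log_2K\rfloor+1$ of them. When $t^->0$, put $D_t=f^{t^-}-f^t\ge0$. For every $u\in\Gamma(k)$,
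$$f^k=f^u-\sum_{t\in\Gamma(k),\,t>u}D_t.\tag{1}$$

**$Q$-function estimation.** Let $\Lambda=\{2^i:i\in\mathbb Z,\ |i|\le\lceil\log_2T\rceil\}$. For data $X_1,\dots,X_n\in[0,H]$ with mean $\bar X$ and variance $\hat v=\frac1n\sum_i(X_i-\bar X)^2$, define
$$\mathrm{UCB}=\bar X+\sqrt{\frac{2\hat v\iota}{n}}+\frac{3H\iota}{n},\qquad
\mathrm{LCB}=\max_{\lambda\in\Lambda}\frac{\sum_{i}\log(1+\lambda X_i)-\iota}{n\lambda}.$$

Suppose $z$ is visited in episode $k$. For $t\in\Gamma(k)$, take all next states observed at $z$ in episodes $t,\dots,k$. Let $\mathrm{UCB}_t$ be computed from the values of $f^t_{h+1}$ at these states, and $\mathrm{LCB}_t$ from the values of $D_{t,h+1}$. Following (1), set
$$\mathrm{Est}_z^k(f)=\min_{u\in\Gamma(k)}\Big\{\mathrm{UCB}_u-\sum_{t\in\Gamma(k),\,t>u}\mathrm{LCB}_t\Big\}.\tag{2}$$

**Policy computation.** At each $(h,s)$, linear programming gives three distributions:

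- a maximin strategy $\mu_h(s)$ of $\underline Q_h(s,\cdot,\cdot)$;
- a minimax strategy $\nu_h(s)$ of $\overline Q_h(s,\cdot,\cdot)$;
- a coarse correlated equilibrium $\pi_h(s)$, that is, a law of $(a,b)$ such that for all $a',b'$,

$$\mathbb E_\pi\overline Q_h(s,a',b)\le\mathbb E_\pi\overline Q_h(s,a,b),\qquad
\mathbb E_\pi\underline Q_h(s,a,b')\ge\mathbb E_\pi\underline Q_h(s,a,b).\tag{3}$$

Such a $\pi$ exists because any Nash equilibrium of the bimatrix game satisfies (3). We call $(\mu^k,\nu^k)$ the *announced* pair. The *local risks* of playing $\pi$ are
$$\overline e_h(s)=\mathbb E_\pi\overline Q_h(s,a,b)-\overline V_h(s),\qquad
\underline e_h(s)=\underline V_h(s)-\mathbb E_\pi\underline Q_h(s,a,b),\qquad e=\overline e+\underline e.$$
They are nonnegative by (3).

> **Algorithm 1: MS-Nash-QL**
>
> Initialize $\overline Q(z)=H-h+1$ and $\underline Q(z)=0$, and compute the values and policies.
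>
> For each episode $k=1,\dots,K$ and step $h=1,\dots,H$:
>
> 1. At the current state $s$, play $(a,b)\sim\pi_h(s)$. Put $z=(h,s,a,b)$, and observe $r_z$ and the next state.
> 2. With $\operatorname{clip}$ denoting projection onto $[0,H-h+1]$, update
> $$\overline Q(z)\leftarrow\min\{\overline Q(z),\ \operatorname{clip}(r_z+\mathrm{Est}_z^k(\overline V))\},$$
> $$\underline Q(z)\leftarrow\max\{\underline Q(z),\ \operatorname{clip}(r_z+H-\mathrm{Est}_z^k(H-\underline V))\}.$$
> 3. Recompute the values and policies at $(h,s)$.
>
> Output $(\mu^{K+1},\nu^{K+1})$.

The players execute $\pi^k$ through *trigger policies* $(\tilde\mu^k,\tilde\nu^k)$. At each step, a player draws a pair $(a,b)$ from $\pi^k_h(s)$ and plays its own component. If the opponent's action differs from the other component, the player follows its announced policy for the rest of the episode. In self-play the draws are shared, so no switch occurs and the play is exactly that of Algorithm 1.

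We also define a *throttled* version with parameters $0<\eta\le R$. Before episode $k$, it draws an independent threshold $\rho_k\in[\eta,R]$ with
$$\mathbb P(\rho_k\ge x)=\eta/x\qquad(\eta\le x\le R).$$
In line 1, it plays $\pi_h(s)$ if $\min\{e_h(s),R\}\le\rho_k$, and $\mu_h(s)\times\nu_h(s)$ otherwise. Given $\rho_k$, this is a Markov policy, and we denote its marginals by $(\hat\mu^k,\hat\nu^k)$. Taking $R=\eta$ recovers Algorithm 1.

### 3.2 Main results

Throughout, $\delta\in(0,1)$ and $C$ is a sufficiently large absolute constant.

**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max\{\operatorname{Regret}(K;\mu,\nu),\ \operatorname{Regret}(K;\tilde\mu,\tilde\nu)\}\lesssim\sqrt{H^2SABT\iota^4}+H^{2.5}SAB\,\iota^6.\tag{4}$$
*In particular, the announced pairs and the executed pairs both have average gap at most $\varepsilon$ if*
$$T\ge C\Big(\frac{H^4SAB}{\varepsilon^2}\iota^4+\frac{H^{3.5}SAB}{\varepsilon}\iota^6\Big).\tag{5}$$

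**Sample complexity and burn-in cost.** Up to logarithms, the first term of (4) dominates once $T\ge H^3SAB$. That term is itself trivial for $T\le H^2SAB$, so only a factor $H$ of burn-in remains.

**Theorem 2.** *Suppose every episode starts in the same state and (5) holds. With probability at least $1-\delta$, the Markov pair output by Algorithm 1 is an $\varepsilon$-approximate Nash equilibrium at that state.*

**Theorem 3.** *Run the throttled algorithm with $R=1$ and $\eta=\min\{1,\sqrt{H^2SAB\iota^5/K}\}$. With probability at least $1-\delta$,*
$$\operatorname{Regret}(K;\hat\mu,\hat\nu)\lesssim\sqrt{H^3SABT\iota^7}.$$
*The average gap is therefore at most $\varepsilon$ if $T\ge CH^5SAB\iota^7/\varepsilon^2$.*

**Memory efficiency and computational complexity.** For each tuple and reference, the estimators need one count and $O(|\Lambda|)$ running sums. Each $(h,s)$ stores $O(J)$ reference values.

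These records can be refreshed lazily. Suppose a record was last changed in episode $k_0<k$, and let $t\in\Gamma(k)$. If $t\le k_0$, then $t\in\Gamma(k_0)$ and the entry is already stored. If $t>k_0$, the running sums start empty and the reference value equals the current value.

The space is thus $O(SABH\log^2(2T))$, apart from the linear programming workspace. After initialization, each sample costs $O(\log^2(2T))$ arithmetic operations and three linear programs of size $\operatorname{poly}(AB)$.

## 4 Analysis

We analyze the throttled algorithm with $1/K\le\eta\le H$, which covers all three theorems. The lemmas are proved in the appendices. Define the Bellman errors
$$\overline\xi^k(z)=\overline Q^k(z)-r_z-P_z\overline V^k,\qquad
\underline\xi^k(z)=r_z+P_z\underline V^k-\underline Q^k(z),\qquad\xi^k=\overline\xi^k+\underline\xi^k,$$
and the width and variance terms
$$W^k=\overline V^k-\underline V^k,\qquad w^k(z)=P_zW^k,\qquad
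v^k(z)=H+\sigma_z^2(\overline V^k)+\sigma_z^2(\underline V^k)\in[H,2H^2].$$
Call episode $k$ *valid* if $\overline\xi^k$ and $\underline\xi^k$ are nonnegative everywhere. Validity is determined before the episode begins.

**Lemma 1.** *There is an event $\Omega_0$ of probability at least $1-3\delta/4$ on which every $k\le K+1$ is valid, and every estimator computed from $n$ samples at $z$ satisfies*
$$0\le\mathrm{UCB}_t-P_zf^t\le4\sigma_z(f^t)\sqrt{\iota/n}+9H\iota/n,\tag{6}$$
$$0\le P_zD_t-\mathrm{LCB}_t\le5\|D_t\|_z\sqrt{\iota/n}+4\iota/T.\tag{7}$$

**Step 1: regret decomposition.** Along a trajectory $z_1,\dots,z_H$ of episode $k$, put
$$Z_h=\eta+\sum_{j\le h}e_j^k(s_j),\qquad\tau=\min\big(\{h:Z_h>2H\}\cup\{H\}\big).$$
Let $\mathbb E^\pi$ denote expectation over a trajectory of $\pi^k$ from $s_1^k$. Define
$$\Xi_k=\mathbb E^\pi\sum_{h\le\tau}\xi^k(z_h)$$
if episode $k$ is valid, and $\Xi_k=0$ otherwise.

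**Lemma 2.** *In a valid episode, $W^k$, $e^k$ and $\xi^k$ take values in $[0,H]$, and*
$$W_1^k(s_1^k)+\tfrac12\mathbb E^\pi Z_\tau\le\eta+\Xi_k.\tag{8}$$
*Moreover, the gap at $s_1^k$ is at most*

- *$W_1^k(s_1^k)$ for $(\mu^k,\nu^k)$;*
- *$W_1^k(s_1^k)+2\mathbb E^\pi Z_\tau$ for $(\tilde\mu^k,\tilde\nu^k)$;*
- *$W_1^k(s_1^k)+2H\rho_k$ for $(\hat\mu^k,\hat\nu^k)$, when $R=1$.*

It remains to bound $\sum_k\Xi_k$.

**Step 2: managing the errors of one tuple.** The next lemma applies to any subset of the visits to a tuple. Its bound involves the value function only at the two ends of that subset.

**Lemma 3.** *On $\Omega_0$, let $\mathcal K$ be any nonempty set of episodes in which $z$ is visited, with first element $p$ and last element $q$. For $f=\overline V$,*
$$\sum_{k\in\mathcal K}\overline\xi^k(z)\lesssim\iota^{3/2}\big(\sigma_z(f^p)+\sigma_z(f^q)+P_z(f^p-f^q)\big)\sqrt{|\mathcal K|}+H\iota^3.$$
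*The same holds for $\underline\xi$ with $f=H-\underline V$.*

We apply it to groups of visits on which $w^k(z)$ varies by at most $\sqrt H$ and $v^k(z)$ by at most a factor two.

**Lemma 4.** *On $\Omega_0$, for every such $\mathcal K$ and all $x,\beta>0$,*
$$\sum_{k\in\mathcal K}\xi^k(z)\le\beta\sum_{k\in\mathcal K}\big(x+w^k(z)\big)v^k(z)+O\Big(\frac{\iota^4}{\beta x}+\frac{\iota^5}{\beta\sqrt H}+H^{3/2}\iota^4\Big).$$

**Step 3: controlling the weighted variance.** The sum on the right is handled by a weighted law of total variance.

**Lemma 5.** *There is an absolute constant $C_1$ such that, in every valid episode,*
$$\mathbb E^\pi\sum_{h\le\tau}\big(\iota\eta+Z_h+w^k(z_h)\big)v^k(z_h)\le C_1H^2\iota\,(\eta+\Xi_k).$$

**Step 4: combining the bounds.** We use the following Chernoff bounds. If $X_k\in[0,M]$ is adapted and has conditional mean $m_k$, then each of
$$\sum_kX_k\le2\sum_km_k+M\iota,\qquad\sum_km_k\le2\sum_kX_k+2M\iota\tag{9}$$
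fails with probability at most $e^{-\iota}$. They follow from Markov's inequality, since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

On the trajectory actually played, put $\theta_h=\min\{Z_h,R\}/\eta\in[1,R/\eta]$. Call step $h$ *counted* if the episode is valid, $h\le\tau$, and $\rho_k\ge\eta\theta_h$. The last condition forces steps $1,\dots,h$ to be played by $\pi^k$. Hence, in a valid episode, a path $z_1,\dots,z_h$ with $h\le\tau$ occurs with step $h$ counted with probability $\mathbb P^\pi(z_1,\dots,z_h)/\theta_h$.

Define
$$X_k=\sum_{h\text{ counted}}\theta_h\xi^k(z_h),\qquad
Y_k=\sum_{h\text{ counted}}\theta_h\big(\iota\eta+Z_h+w^k(z_h)\big)v^k(z_h).$$
Given the earlier episodes and $s_1^k$, the mean of $X_k$ is $\Xi_k$, and the mean of $Y_k$ is bounded by Lemma 5. Since $Z_\tau\le3H$, we have $0\le X_k\le H^2R/\eta$ and $0\le Y_k\lesssim\iota H^4R/\eta$. By (9), except with probability $\delta/8$,
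$$\sum_k\Xi_k\le2\sum_kX_k+O\Big(\frac{\iota H^2R}\eta\Big),\qquad
\sum_kY_k\le2C_1H^2\iota\sum_k(\eta+\Xi_k)+O\Big(\frac{\iota^2H^4R}\eta\Big).\tag{10}$$

Group the counted steps by their tuple and by the integer $l$ with $2^l\le\theta_h<2^{l+1}$. Apply Lemma 4 to each group with
$$\beta=\frac1{16C_1H^2\iota},\qquad x=(\iota+2^l)\eta\le\iota\eta+Z_h,$$
and multiply by $2^{l+1}$. There are $dH$ tuples, so on $\Omega_0$,
$$\sum_kX_k\le2\beta\sum_kY_k+O(F),\qquad
F=\frac{dH^3\iota^5}{\eta}\sum_{l=0}^{\lfloor\log_2(R/\eta)\rfloor}\frac{2^l}{\iota+2^l}+\frac R\eta\,dH^{5/2}\iota^6.$$
With (10), this gives $\sum_k\Xi_k\le\frac12\sum_k(\eta+\Xi_k)+O(F)$. Therefore, with probability at least $1-7\delta/8$,
$$\sum_k(\eta+\Xi_k)\lesssim K\eta+F.\tag{11}$$

*Proof of Theorem 1.* Take $R=\eta=\iota^2\sqrt{dH^3/K}$, which is at least $1/K$. If $\eta>H$, the trivial bound $KH$ implies (4). Otherwise only $l=0$ occurs, and
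$$F\le dH^3\iota^4/\eta+dH^{5/2}\iota^6.$$
By Lemma 2, both regrets are at most $4\sum_k(\eta+\Xi_k)$, so (11) gives (4). Dividing by $K=T/H$ gives (5). ∎

*Proof of Theorem 2.* The same argument bounds $\sum_kW_1^k(s_1)$ by the right side of (4). The width is non-increasing in $k$. By Lemma 2, the output has gap at most $W_1^{K+1}(s_1)\le\frac1K\sum_kW_1^k(s_1)$. ∎

*Proof of Theorem 3.* If $\eta=1$, the trivial bound $KH$ suffices. Otherwise $1/K\le\eta<1$, there are $O(\iota)$ values of $l$, and $F\lesssim dH^3\iota^6/\eta$. We have $\mathbb E\rho_k=\eta(1+\log(1/\eta))$, so (9) gives $\sum_k\rho_k\lesssim K\eta\iota$ except with probability $\delta/16$. Lemma 2 and (11) now yield
$$\operatorname{Regret}(K;\hat\mu,\hat\nu)\lesssim HK\eta\iota+\frac{dH^3\iota^6}\eta\lesssim\sqrt{H^4dK\iota^7}.\qquad∎$$

## 5 Conclusion

Keeping references at all dyadic time scales lowers the burn-in cost of memory-efficient self-play to $\widetilde O(H^3SAB)$. Markov Nash policies can then be learned with optimal horizon dependence for every $\varepsilon\le\sqrt H$. This paper leaves two questions open. Can online self-play avoid the term $H^{2.5}SAB$ in this amount of space? Can (4) be attained by executed policies that are Markov?

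## Appendix A. Proof of Lemma 1

Let $X_1,\dots,X_n\in[0,H]$ be i.i.d. with $n\le K$, mean $m$, variance $\sigma^2$ and second moment $m_2$.

**Step 1: the upper estimator.** The empirical Bernstein inequality [1, Theorem 1] states that, with probability at least $1-3e^{-\iota}$,
$$|\bar X-m|\le\sqrt{2\hat v\iota/n}+3H\iota/n.$$
By (9), except with probability $e^{-\iota}$,
$$\hat v\le\frac1n\sum_i(X_i-m)^2\le2\sigma^2+H^2\iota/n.$$
Together these give $0\le\mathrm{UCB}-m\le4\sigma\sqrt{\iota/n}+9H\iota/n$.

**Step 2: the lower estimator.** For $y\ge0$ we have $(1+y)^{-1}\le1-y+y^2$. Hence
$$\mathbb E\prod_i(1+\lambda X_i)\le e^{n\lambda m},\qquad
\mathbb E\prod_i(1+\lambda X_i)^{-1}\le e^{-n\lambda m+n\lambda^2m_2}.$$
By Markov's inequality, except with probability $2|\Lambda|e^{-\iota}$,
$$0\le m-\mathrm{LCB}\le\min_{\lambda\in\Lambda}\Big(\lambda m_2+\frac{2\iota}{n\lambda}\Big).$$
Let $\lambda^*=\sqrt{2\iota/(nm_2)}\in[1/T,\infty]$, and take the largest $\lambda\in\Lambda$ with $\lambda\le\lambda^*$. If $\lambda>\lambda^*/2$, the bound is at most $3\sqrt{2m_2\iota/n}$. Otherwise $\lambda=\max\Lambda\ge T$, and the bound is at most $4\iota/T$.

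**Step 3: the union bound.** Fix $z$, $t$ and one of the two sequences $f$. The functions $f^t$ and $D_t$ are determined before episode $t$. Conditionally on that history, the successive next states at $z$ from episode $t$ onward are i.i.d. from $P_z$, after extending the sequence by fictitious draws if necessary.

Apply Steps 1 and 2 for every $z$, $f$, $t$ and $n$. Since $4+2|\Lambda|\le6T$, the total failure probability is at most $12dHK^2Te^{-\iota}\le3\delta/4$. This proves (6) and (7).

**Step 4: validity.** By (1), (6), (7) and monotonicity, $\mathrm{Est}_z^k(f)\ge P_zf^k\ge P_zf^{k'}$ for all $k'\ge k$. The targets $r_z+P_z\overline V^{k'}$ and $r_z+P_z\underline V^{k'}$ lie in $[0,H-h+1]$. So the initial value and every later value of $\overline Q(z)$ up to episode $k'$ are at least the first target. Likewise, those of $\underline Q(z)$ are at most the second. ∎

## Appendix B. Proof of Lemma 2

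Fix a valid episode and omit $k$.

**Step 1: the Markov pairs.** By validity, $r_z+P_z\overline V\le\overline Q(z)$. Thus, for any action of the max-player at $(h,s)$,
$$\mathbb E\big[r_{z_h}+\overline V_{h+1}(s_{h+1})\big]-\overline V_h(s)\le
\begin{cases}0&\text{if }b\sim\nu_h(s),\\ \overline e_h(s)&\text{if }b\text{ follows the marginal of }\pi_h(s).\end{cases}\tag{12}$$
The second case uses (3). Symmetric inequalities hold for $\underline V$.

Summing the first case gives $\underline V_h\le V_h^{\mu,\dagger}\le V_h^{\dagger,\nu}\le\overline V_h$. This proves the first gap bound and $W\ge0$. The stated ranges follow from $\xi=\overline Q-\underline Q-w$ and $e=\mathbb E_\pi(\overline Q-\underline Q)-W$.

Now let $R=1$. If $\rho<1$, the throttled policy uses $\pi$ only where $e\le\rho$, so (12) and its counterpart give gap at most $W_1+2H\rho$. If $\rho=1$, this bound is trivial.

**Step 2: the trigger pair.** Let any max-player policy face $\tilde\nu$. Consider a path $(z_1,\dots,z_{h-1},s_h)$ along which $\tilde\nu$ has not switched. For this to happen, its draw at each step $j<h$ must equal $(a_j,b_j)$. The probability is therefore at most
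$$\prod_{j<h}\pi_j(a_j,b_j\mid s_j)P_{z_j}(s_{j+1})=\mathbb P^\pi(z_1,\dots,z_{h-1},s_h).\tag{13}$$

Let $\kappa=\tau+1$ if $\tilde\nu$ has not switched before step $\tau+1$, and $\kappa=H+1$ otherwise. This is a stopping time. Sum (12) over $h<\kappa$, and bound the remaining reward by $H\mathbf 1\{\kappa\le H\}$. The error terms are nonnegative and arise only on paths without a switch. So (13) gives
$$V_1^{\dagger,\tilde\nu}(s_1)\le\overline V_1(s_1)+\mathbb E^\pi\Big[\sum_{h\le\tau}\overline e_h(s_h)+H\mathbf 1\{\tau<H\}\Big].$$
Combine this with the symmetric bound for $\tilde\mu$. Since $2H\mathbf 1\{\tau<H\}\le Z_\tau$, the second gap bound follows.

**Step 3: inequality (8).** Under $\pi$, let $\mathbb E_h$ denote expectation given $(z_1,\dots,z_{h-1},s_h)$. The definitions give
$$W_h(s_h)+e_h(s_h)=\mathbb E_h\big[\xi(z_h)+W_{h+1}(s_{h+1})\big].\tag{14}$$
The event $\{h\le\tau\}$ is known before step $h$. Summing (14) over $h\le\tau$ therefore yields
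$$W_1(s_1)+\mathbb E^\pi Z_\tau-\eta=\Xi+\mathbb E^\pi W_{\tau+1}(s_{\tau+1}).$$
Finally,
$$W_{\tau+1}(s_{\tau+1})\le H\mathbf 1\{\tau<H\}\le Z_\tau/2,\tag{15}$$
which proves (8). ∎

## Appendix C. Proof of Lemmas 3 and 4

Both proofs are deterministic on $\Omega_0$, so $\mathcal K$ may depend on the entire run.

### C.1 Proof of Lemma 3

Put $N=|\mathcal K|$ and $\Delta=\|f^p-f^q\|_z$. Then
$$\Delta\le\sigma_z(f^p)+\sigma_z(f^q)+P_z(f^p-f^q).\tag{16}$$

**Step 1: reduction to estimation errors.** Let $k<k'$ be consecutive elements of $\mathcal K$. By Step 4 of Appendix A, clipping can only move an estimate toward its target. Monotonicity of the table then gives
$$\overline\xi^{k'}(z)\le\big(\mathrm{Est}_z^k(f)-P_zf^k\big)+P_z(f^k-f^{k'}).$$
The same holds for $\underline\xi$ with $f=H-\underline V$. The last terms telescope to at most $H$, and the Bellman error at $p$ is at most $H$. It remains to bound $\sum_{k\in\mathcal K}(\mathrm{Est}_z^k(f)-P_zf^k)$.

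For $k\in\mathcal K$, let $u(k)$ be the smallest element of $\Gamma(k)$ that is at least $p$. By (1) and (2),
$$\mathrm{Est}_z^k(f)-P_zf^k\le\big(\mathrm{UCB}_{u(k)}-P_zf^{u(k)}\big)+\sum_{t\in\Gamma(k),\,t>u(k)}\big(P_zD_t-\mathrm{LCB}_t\big).\tag{17}$$
Let $\mathcal K_t=\mathcal K\cap[t,t+\ell(t))$. At the $i$-th element of $\mathcal K_t$, the estimators indexed by $t$ use at least $i$ samples.

**Step 2: the first term of (17).** The index $u=u(k)$ satisfies $u^-<p\le u$. It is thus the unique multiple of $\ell(u)$ in $[p,p+\ell(u))$, so $u(k)$ takes at most $J$ values.

Since $0\le f^u-f^q\le f^p-f^q$, we have $\sigma_z(f^u)\le\sigma_z(f^q)+\Delta$. By (6), the first terms sum to at most
$$J\sum_{i=1}^N\Big(4\big(\sigma_z(f^q)+\Delta\big)\sqrt{\frac\iota i}+\frac{9H\iota}i\Big)\lesssim\iota^{3/2}\big(\sigma_z(f^q)+\Delta\big)\sqrt N+H\iota^3.$$

**Step 3: the increments.** Every $t$ in (17) satisfies $p\le t^-<t\le q$. Fix one of the $J$ possible values of $\ell(t)$. The corresponding intervals $(t^-,t]$ are disjoint, so $\sum_tD_t\le f^p-f^q$ pointwise. As each $D_t$ is nonnegative, $\sum_t\|D_t\|_z^2\le\Delta^2$.

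The corresponding sets $\mathcal K_t$ are also disjoint. By Cauchy–Schwarz,
$$\sum_t\sum_{i=1}^{|\mathcal K_t|}\|D_t\|_z\sqrt{\frac\iota i}\le2\sqrt\iota\sum_t\|D_t\|_z\sqrt{|\mathcal K_t|}\le2\Delta\sqrt{\iota N}.$$
Summing (7) over the $J$ scales bounds the increment terms by $10J\Delta\sqrt{\iota N}+4J\iota$. Together with Step 2 and (16), this proves the lemma. ∎

### C.2 Proof of Lemma 4

Partition $\mathcal K$ into the classes
$$\mathcal K_{ij}=\big\{k\in\mathcal K:\ i\sqrt H\le w^k(z)<(i+1)\sqrt H,\quad 2^jH\le v^k(z)<2^{j+1}H\big\},$$
where $i,j$ are integers with $0\le i\le\sqrt H$ and $0\le j\le\log_2(2H)$.

Let $p$ and $q$ be the ends of a nonempty class. For either choice of $f$,
$$P_z(f^p-f^q)\le w^p(z)-w^q(z)\le\sqrt H,\qquad \sigma_z(f^p),\ \sigma_z(f^q)\le\sqrt{2^{j+1}H}.$$
Write $\mathcal V_{ij}=\sum_{k\in\mathcal K_{ij}}v^k(z)$, so that $\mathcal V_{ij}\ge2^jH|\mathcal K_{ij}|$. Lemma 3 and the AM–GM inequality give
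$$\sum_{k\in\mathcal K_{ij}}\xi^k(z)\le O\Big(\sqrt{\iota^3\mathcal V_{ij}}+H\iota^3\Big)\le\beta(x+i\sqrt H)\mathcal V_{ij}+O\Big(\frac{\iota^3}{\beta(x+i\sqrt H)}+H\iota^3\Big).$$
On this class, $i\sqrt H\le w^k(z)$. There are $O(\iota)$ values of $j$ and at most $2\sqrt H$ values of $i$, and
$$\sum_i\frac1{x+i\sqrt H}\lesssim\frac1x+\frac\iota{\sqrt H}.$$
Summing over the classes completes the proof. ∎

## Appendix D. Proof of Lemma 5

Fix a valid episode and omit $k$. All expectations are under $\pi$. Put $\Sigma=\sum_{h\le\tau}v(z_h)$, and recall that $Z_\tau\le3H$.

**Step 1: the mean of $\Sigma$.** Let $g$ be either $H-\overline V$ or $\underline V$, and write $g_h$ for $g_h(s_h)\in[0,H]$. Validity and the definition of the local risks give $\mathbb E_hg_{h+1}\ge g_h-e_h(s_h)-1$. Consequently,
$$\mathbb E_h\sigma_{z_h}^2(g)\le\mathbb E_hg_{h+1}^2-(\mathbb E_hg_{h+1})^2\le\mathbb E_hg_{h+1}^2-g_h^2+2H\big(e_h(s_h)+1\big).$$
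Sum this from any step $h$ to $\tau$, for both choices of $g$. We obtain
$$\mathbb E_h\sum_{j=h}^\tau v(z_j)\le H^2+2\big(H^2+2H\cdot4H\big)=19H^2.\tag{18}$$

**Step 2: the tail of $\Sigma$.** When a partial sum of $\Sigma$ first exceeds a given level, it overshoots by at most $2H^2$. By (18) and Markov's inequality, the remaining sum then exceeds $38H^2$ with conditional probability at most $1/2$. Induction on the integer $m\ge1$ gives
$$\mathbb P(\Sigma>40H^2m)\le2^{-m}.\tag{19}$$

**Step 3: the weights.** Let $G=2Z_\tau+\sum_{h\le\tau}\xi(z_h)$. Then $G\le7H^2$, and (8) gives $\mathbb EG\le5(\eta+\Xi)$.

Sum (14) from step $h+1$ to $\tau$ and use (15). On the event $\{h\le\tau\}$, this gives
$$Z_h+w(z_h)\le\mathbb E[G\mid z_1,\dots,z_h].$$
Multiply by $v(z_h)$ and sum over $h\le\tau$. Using (19) and $\Sigma\le2H^3$,
$$\mathbb E\sum_{h\le\tau}\big(Z_h+w(z_h)\big)v(z_h)\le\mathbb E[G\Sigma]\le200H^2m(\eta+\Xi)+14H^52^{-m}.$$
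Take $m=\lceil\log_2(14H^3K)\rceil\lesssim\iota$. The last term is then at most $H^2/K\le H^2\eta$. Finally, (18) gives $\iota\eta\,\mathbb E\Sigma\le19H^2\iota\eta$. Adding the two bounds proves the lemma. ∎
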